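\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bfh}{\mathbf{h}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HHI}{\mathrm{HHI}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{How Many Solutions Does a Block Reward Rule Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A proof-of-work protocol learns about hash rates only through puzzle solutions, and it must record every solution that it uses. Which allocation rules can it then pay out? How many solutions does it take to depart from proportionality? We answer these questions for anonymous protocols that pay only miners who have submitted a solution, with risk-neutral miners and a fixed total hash rate. A symmetric, weakly budget-balanced rule can be approximated to every accuracy, from a number of solutions that does not depend on the population of miners, if and only if mergers that barely change the Herfindahl index barely change the payments. Among miners with shares at most $\theta$, shifting a constant fraction of the block reward to the larger ones requires $\Omega(\theta^{-1/2})$ solutions. Shifting it to the smaller ones requires $\Omega(\theta^{-1})$, even if sybils are impossible. We determine both trade-offs exactly in the limit of small miners; in the second, $M$ solutions on average can shift $\tanh(M\theta/4)$ and no more. Finally, if a protocol's expected payments are weakly collusion-proof, then they are within total variation distance $2(M-1)\theta$ of a proportional split of the amount paid, where $\theta$ is the largest share. This requires no sybil-proofness.
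\end{abstract}

\section{Introduction}\label{s:intro}

Bitcoin pays its miners, in expectation, in proportion to their hash rates. A designer worried about concentration might prefer to give small miners a better rate. The standard objection is that large miners would then pose as many small ones. Chen, Papadimitriou and Roughgarden~\cite{CPR} made this precise by showing that the proportional rule is the only one that is symmetric, strongly budget-balanced, sybil-proof and collusion-proof; Leshno and Strack~\cite{LS} obtained a similar characterization. Kwon et al.~\cite{Kwon} likewise trace the difficulty of decentralization to free identities. They show that once running several identities is suitably costly, their conditions for full decentralization can be met by rewards proportional to the \emph{square root} of a miner's power.

We study an obstacle that would remain if the identity problem were solved. Hash rates must be inferred from puzzle solutions, which take up space on the chain. One solution per block is enough for the proportional rule. We ask what the other rules cost.

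\subsection{From Solutions to Rewards}

Our starting point is Section~2.4 of~\cite{CPR}. It proposes to collect about $M$ partial solutions per block, estimate each hash rate by counting, and apply the desired allocation rule to the estimates. For a continuous rule and a fixed population of miners, the error vanishes as $M$ grows.

However, $M$ is written into the protocol before the miners arrive. We therefore call a rule \emph{implementable} if, for every target accuracy, some protocol achieves that accuracy for \emph{all} populations with a bounded expected number of solutions. We allow any randomized protocol, including one that decides adaptively when to stop. We require only that it treat keys anonymously and pay nothing to a key that has submitted no solution. Throughout, the total hash rate is fixed and miners care about expected rewards.

\subsection{Mergers and the Herfindahl Index}

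Implementability turns out to be equivalent to an axiom of the same kind as sybil-proofness and collusion-proofness. Antitrust practice measures a merger by the resulting increase in the Herfindahl--Hirschman index, the sum of the squared market shares. Consider the following property of an allocation rule.
\begin{itemize}
\item \emph{Merger-continuity.} Suppose that any number of pools form at once, each sharing its income proportionally. If the index rises only slightly, then the miners' rewards change only slightly in total.
\end{itemize}
Under the proportional rule, no merger changes anyone's reward. Merger-continuity asks for an approximate version of this, and only for mergers that leave the concentration of the market nearly intact.

\subsection{Our Results}

We first determine which rules can be implemented.
\begin{enumerate}
\item[(1)] A symmetric, weakly budget-balanced rule is implementable if and only if it is merger-continuous. In that case the counting protocol of~\cite{CPR} already implements it (Theorem~\ref{t:char}).\footnote{The closest analogues that we know are the equivalence between testability and continuity for graph parameters~\cite{BCLSV}, and Kingman's theory of sampled partitions~\cite{Kingman}. The distance used in our proof is a form of the Rand distance between partitions~\cite{Rand}. The literature on Bernoulli factories~\cite{KO,PLS} characterizes \emph{exact} simulation with a fixed number of parameters and no bound on the cost. Here the cost is bounded and the number of miners is not.}
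\end{enumerate}
Many rules pass this test, including those that cap the share for which a miner is paid. The proportional-to-squares and proportional-to-square-roots rules of~\cite{CPR} both fail it (Corollary~\ref{c:rep}).

We then measure what a budget of $M$ solutions, on average, can buy. Take two groups of miners whose individual shares are at most $\theta$. The \emph{transfer} to one group is the amount by which its reward exceeds its proportional part of the two groups' combined reward.
\begin{enumerate}
\item[(2)] Every transfer is at most $\Psi(M\sqrt{2\theta/\pi})+M\theta$, for an explicit function $\Psi$. As $\theta\to0$, the curve $\Psi$ is attained by transfers to the larger miners (Theorem~\ref{t:up}).
\item[(3)] Every transfer from larger miners to smaller ones is at most $M\theta$. If $M\theta$ stays bounded and each miner is a vanishing part of the two groups, then the transfer is at most $\tanh(M\theta/4)+o(1)$. This too is attained (Theorem~\ref{t:down}).
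\end{enumerate}
Favoring small miners is thus quadratically more expensive than favoring large ones. With $M=1000$ and $\theta=10^{-5}$, the two limiting curves give about $84\%$ and $0.25\%$ of the block reward. Neither result assumes an incentive axiom, and both apply when every miner uses a single key.

Since sampling limits transfers to small miners, it can partly take over the role that sybil-proofness plays in the uniqueness theorem of~\cite{CPR}.
\begin{enumerate}
\item[(4)] Suppose that, under a protocol's expected payments, no two miners can both gain by pooling and sharing proportionally. Then those payments are within total variation distance $2(M-1)\max_i h_i$ of a proportional split of the amount paid, where the $h_i$ are the miners' shares. The bound is tight up to a constant factor (Theorem~\ref{t:coll}).
\end{enumerate}
Lastly, we price the two rules that failed the test in~(1).
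\begin{enumerate}
\item[(5)] With at most $n$ miners and $\ell_1$ error $1/20$, the proportional-to-squares rule takes $\Theta(\sqrt n)$ solutions and the proportional-to-square-roots rule takes $\Theta(n^2)$ (Corollary~\ref{c:powers}).
\end{enumerate}

The closest work on sampling is by Yan et al.~\cite{Yan}. For each integer $k\ge2$, they determine up to constant factors the cost of exactly selecting $i$ with probability proportional to $h_i^k$. Their algorithm supplies the $O(\sqrt n)$ bound in~(5). Their lower bound concerns this particular target and uses exactness on all inputs. The inequalities in~(2) and~(3) hold for every protocol at each single configuration, so they also cover approximate sampling. The exponents in~(5) are familiar from the different problem of estimating R\'enyi entropy~\cite{AOST}. Blockchain designs that record partial solutions, such as~\cite{Fruit,PRS}, use them to implement the proportional rule.

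\section{Model}\label{s:model}

\subsection{Allocation Rules and Protocols}

We fix the total hash rate and normalize it to $1$. A \emph{configuration} is a finite tuple $\bfh=(h_1,\dots,h_n)$ of positive \emph{shares} that sum to $1$. A miner with share $0$ is regarded as absent.\footnote{Hash rates in~\cite{CPR} are integers. The upper bounds on transfers in Section~\ref{s:cost} only swap or add hash rates, so they hold in that setting as well, for each value of the total.} An \emph{allocation rule} $\bfx$ assigns an expected reward $x_i(\bfh)\ge0$ to each miner of each configuration. For a vector $v$ and a set $S$ of miners, $v(S)$ denotes $\sum_{i\in S}v_i$.

The keys $X_1,X_2,\dots$ on successive solutions are independent, with $\Prob[X_m=i]=h_i$. A \emph{protocol} has a random seed, independent of the keys, and reads the keys one at a time.\footnote{With the total hash rate fixed, the arrival times and hash values of the solutions have a known distribution and are independent of the keys. They can be treated as part of the seed.} It halts at a stopping time $\tau\ge1$, almost surely finite at every configuration. It then makes payments $r_i\ge0$ with $\sum_i r_i\le1$, determined by the seed and $X_1,\dots,X_\tau$. Let $N_i$ be the number of these $\tau$ solutions that belong to miner~$i$. We impose two conditions.
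\begin{itemize}
\item \emph{Anonymity.} Renaming the keys leaves $\tau$ unchanged and renames the payments accordingly.
\item \emph{Payment for work.} If $N_i=0$, then $r_i=0$.
\end{itemize}
The \emph{cost} of a protocol at $\bfh$ is $\E_\bfh[\tau]$, and the rule it \emph{induces} is $\bfh\mapsto(\E_\bfh[r_i])_i$. Its \emph{error} at $\bfh$, with respect to a rule $\bfx$, is $\sum_i|\E_\bfh[r_i]-x_i(\bfh)|$. A rule is \emph{implementable} if, for every $\eps>0$, there are a number $M$ and a protocol with error at most $\eps$ and cost at most $M$ at every configuration.

\subsection{Axioms}

We take three axioms from~\cite{CPR} and keep their labels.
\begin{enumerate}
\item[A1.] \textbf{Symmetry}: Permuting the miners permutes their rewards.
\item[A2b.] \textbf{Weak budget-balance}: $\sum_i x_i(\bfh)\le1$ for every $\bfh$.
\item[A4c.] \textbf{Weak collusion-proofness}: If a set $P$ of miners in $\bfh$ is replaced by one miner with share $h(P)$, who receives $x^*$, then $x^*h_i/h(P)\le x_i(\bfh)$ for some $i\in P$.
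\end{enumerate}
The original A4c also rules out pools that discard hash rate, so our version is weaker.

A \emph{merger} from $\bfh$ to $\bfh'$ is a map $\phi$ from the miners of $\bfh$ onto those of $\bfh'$, called pools, such that $h'_a=h(\phi^{-1}(a))$ for every pool $a$. Its \emph{size} is $\HHI(\bfh')-\HHI(\bfh)$, where $\HHI(\bfh)=\sum_i h_i^2$. Writing $z(i)=h'_{\phi(i)}-h_i\ge0$ for the total share of $i$'s partners, we have
\begin{equation}\label{e:size}
\HHI(\bfh')-\HHI(\bfh)=\sum_i h_i\,z(i).
\end{equation}
The \emph{displacement} of the merger under $\bfx$ is the total change in rewards under proportional sharing:
\[
\sum_i\Bigl|\,x_{\phi(i)}(\bfh')\,\frac{h_i}{h'_{\phi(i)}}-x_i(\bfh)\Bigr|.
\]
Let $\omega(\delta)$ be the supremum of the displacement over all mergers of size at most $\delta$.
\begin{enumerate}
\item[A5.] \textbf{Merger-continuity}: $\omega(\delta)\to0$ as $\delta\to0$.
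\end{enumerate}

\subsection{Examples}

\begin{example}[Counting protocol]\label{ex:count}
Let $\bfx$ satisfy A1 and A2b. Read $M$ solutions, set $\hat h_i=N_i/M$, and pay $\bfx(\hat\bfh)$. This is the protocol of~\cite{CPR} with an epoch of fixed length. For the proportional rule and $M=1$, it is Bitcoin's.
\end{example}

\begin{example}[First-repeat protocol]\label{ex:repeat}
Fix $a\in[0,1]$. With probability $a$, read until some key appears for the second time and pay it the whole reward. Otherwise, pay the whole reward to the first key.
\end{example}

\begin{example}[Singleton protocol]\label{ex:single}
Read $M$ solutions and divide the reward equally among the \emph{singletons}, the keys with $N_i=1$. If there are none, pay $r_i=N_i/M$.

No pool ever collects more than its members would have collected separately. If it has at most one solution, nothing changes. If it has more, it receives $0$ unless no outsider is a singleton. In that last case it receives its fraction of the solutions, while its members would have received either that fraction or everything. In particular, the induced rule satisfies A4c.
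\end{example}

\begin{example}[Rate-schedule rules]\label{ex:rate}
For a continuous $f:[0,1]\to(0,\infty)$, let
\[
x_i(\bfh)=\frac{h_if(h_i)}{\sum_j h_jf(h_j)}.
\]
The choice $f(s)=\min\{1,s_0/s\}$, with $f(0)=1$, caps the rewarded share at $s_0$, in the spirit of the stake-pool scheme of~\cite{BKKS}.

These rules are merger-continuous. For nonzero nonnegative vectors $u,v$,
\begin{equation}\label{e:norm}
\Bigl\|\frac{u}{\|u\|_1}-\frac{v}{\|v\|_1}\Bigr\|_1\le\frac{2\|u-v\|_1}{\|v\|_1}.
\end{equation}
The displacement is the left-hand side with $u_i=h_if(h_i+z(i))$ and $v_i=h_if(h_i)$. In a merger of size at most $\delta$, the miners with $z(i)>\sqrt\delta$ have total share at most $\sqrt\delta$, by~\eqref{e:size}. Hence
\[
\omega(\delta)\le\frac{2}{\min f}\Bigl(\sup_{|s-t|\le\sqrt\delta}|f(s)-f(t)|+\sqrt\delta\,\max f\Bigr),
\]
which tends to $0$ with $\delta$.
\end{example}

\section{A Characterization of Implementable Rules}\label{s:char}

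\subsection{Implementability Is Merger-Continuity}

Mergers let us compare any two configurations. Write $\rho_i(\bfh)=x_i(\bfh)/h_i$ for the reward of miner $i$ per unit of hash rate. A \emph{coupling} of $\bfh$ and $\bfg$ is a nonnegative matrix $\gamma$ with row sums $\bfh$ and column sums $\bfg$. Define
\[
d(\gamma)=\HHI(\bfh)+\HHI(\bfg)-2\sum_{i,j}\gamma_{ij}^2 .
\]
The positive entries of $\gamma$ form a configuration. Pooling them by rows gives $\bfh$, and pooling them by columns gives $\bfg$. The sizes of these two mergers are nonnegative and sum to $d(\gamma)$. Miner $(i,j)$ receives $\gamma_{ij}\rho_i(\bfh)$ after the first and $\gamma_{ij}\rho_j(\bfg)$ after the second. By the triangle inequality,
\begin{equation}\label{e:couple}
\sum_{i,j}\gamma_{ij}\,|\rho_i(\bfh)-\rho_j(\bfg)|\le2\,\omega(d(\gamma)).
\end{equation}
Here and below, terms with $\gamma_{ij}=0$ are omitted.

\begin{theorem}[Characterization of Implementable Rules]\label{t:char}
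A symmetric, weakly budget-balanced rule $\bfx$ is implementable if and only if it is merger-continuous. More precisely, the following hold for every $\delta>0$.
\begin{enumerate}
\item[(a)] If some protocol has error at most $\eps$ and cost at most $M$ at every configuration, then $\omega(\delta)\le2\eps+4M\sqrt\delta$.
\item[(b)] The counting protocol with $M$ solutions has error at most $4\omega(\delta)+8/(M\delta^2)$ at every configuration.
\end{enumerate}
\end{theorem}

\begin{proof}
The equivalence follows from the two estimates. In~(a), let $\delta\to0$ and then $\eps\to0$. In~(b), choose $\delta$ small and then $M$ large.

To prove~(a), fix a merger $\phi$ from $\bfh$ to $\bfh'$ of size at most $\delta$. Draw $X_1,X_2,\dots$ from $\bfh$. With the same seed, run the protocol once on these keys and once on $\phi(X_1),\phi(X_2),\dots$, which are draws from $\bfh'$. In each run, divide the payment to each key equally among its solutions. Let $w_k$ and $w'_k$ be the amounts assigned to the $k$th solution in the two runs, with value $0$ if it is not read.

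The expected payment to miner $i$ in the first run is $\E\sum_kw_k\one\{X_k=i\}$. The $w'_k$ depend only on the seed and the sequence of pools. Conditioned on these, a solution of pool $\phi(i)$ belongs to $i$ with probability $h_i/h'_{\phi(i)}$. Thus $i$'s proportional part of its pool's expected payment is $\E\sum_kw'_k\one\{X_k=i\}$. The displacement under the induced rule is therefore at most $\E\sum_k|w_k-w'_k|$.

Let $\tau$ be the stopping time of the first run, and let $C$ be the first time at which two different members of one pool have appeared. If $\tau<C$, the two inputs agree through time $\tau$ up to renaming, so $w=w'$ by anonymity. Hence $\E\sum_k|w_k-w'_k|\le2\Prob[C\le\tau]$. Given the seed and the first $m-1$ keys, the event $C=m$ has probability at most $\sum_{k<m}z(X_k)$. For any $K>0$ it follows that
\begin{align*}
\Prob[C\le\tau]&\le\Prob[\tau>K]+\sum_{1\le m\le K}\E\Bigl[\one\{\tau\ge m\}\sum_{k<m}z(X_k)\Bigr]\\
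&\le\frac MK+K\,\E\sum_{k\le\tau}z(X_k)\;\le\;\frac MK+KM\delta,
\end{align*}
by Wald's identity and~\eqref{e:size}. With $K=\delta^{-1/2}$, the displacement under the induced rule is at most $4M\sqrt\delta$. Passing to $\bfx$ adds at most $\eps$ for each of $\bfh$ and $\bfh'$.

To prove~(b), we may assume that $\delta\ge2/\sqrt M$, since the error never exceeds $2$. Fix $\bfh$. For each value of $\hat\bfh$, choose a coupling $\gamma$ of $\bfh$ and $\hat\bfh$ with $\gamma_{ii}=\min\{h_i,\hat h_i\}$. Then
\[
d(\gamma)\le\sum_i|h_i^2-\hat h_i^2|\le2\|\bfh-\hat\bfh\|_2 .
\]
Since $\E\|\bfh-\hat\bfh\|_2^2\le1/M$, we get $\Prob[d(\gamma)>\delta]\le4/(M\delta^2)$.

Because $\E\hat\bfh=\bfh$, the matrix $\bar\gamma=\E\gamma$ is a coupling of $\bfh$ with itself. Moreover $h_i-\bar\gamma_{ii}=\frac12\E|h_i-\hat h_i|$, so
\[
d(\bar\gamma)\le2\sum_i(h_i^2-\bar\gamma_{ii}^2)\le2\sum_ih_i\,\E|h_i-\hat h_i|\le2\,\E\|\bfh-\hat\bfh\|_2\le\frac2{\sqrt M}\le\delta .
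\]
For each miner $j$, summing over column $j$ gives
\[
\E[x_j(\hat\bfh)]-x_j(\bfh)=\E\sum_i\gamma_{ij}\bigl(\rho_j(\hat\bfh)-\rho_i(\bfh)\bigr)+\sum_i\bar\gamma_{ij}\bigl(\rho_i(\bfh)-\rho_j(\bfh)\bigr),
\]
where $x_j(\hat\bfh)=0$ if $\hat h_j=0$. Take absolute values, sum over $j$, and apply~\eqref{e:couple} to $\gamma$ and to $\bar\gamma$. The left-hand side of~\eqref{e:couple} is always at most $2$, by A2b. The first term therefore contributes at most $2\omega(\delta)+2\Prob[d(\gamma)>\delta]$, and the second at most $2\omega(\delta)$.
\end{proof}

In~\cite{CPR}, the number of solutions in an epoch is geometric with mean $M$ and independent of the keys. Conditioning on it shows that this version also has uniformly vanishing error for every implementable rule.

\subsection{A Uniqueness Result for the Proportional Rule}

Call a rule \emph{replication-invariant} if, for every $k$, splitting all miners simultaneously into $k$ equal pieces leaves the total reward of each miner's pieces unchanged. The rules $x_i(\bfh)=h_i^\alpha/\sum_jh_j^\alpha$ all have this property.

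\begin{corollary}[Replication-Invariant Rules]\label{c:rep}
A symmetric, weakly budget-balanced, replication-invariant rule is implementable if and only if it is a constant multiple of the proportional rule. In particular, the proportional-to-squares and proportional-to-square-roots rules are not implementable.
\end{corollary}

\begin{proof}
Paying $c$ to the first key induces $c$ times the proportional rule. Conversely, let $\bfx$ be implementable and let $c$ be the reward of a sole miner. Split both $\bfh$ and the one-miner configuration into $k$ pieces per miner. By symmetry and replication-invariance, every piece keeps its parent's reward per unit of hash rate. Both resulting configurations have index at most $1/k$, so any coupling of them has $d(\gamma)\le2/k$. By~\eqref{e:couple}, $\sum_i|x_i(\bfh)-ch_i|\le2\omega(2/k)$. This tends to $0$ by Theorem~\ref{t:char}.
\end{proof}

\section{The Cost of Redistribution: Possibility and Impossibility Results}\label{s:cost}

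We now fix a protocol and a configuration $\bfh$, and write $x_i=\E[r_i]$ and $M=\E[\tau]<\infty$. Only the cost at $\bfh$ matters, so our bounds apply even to protocols designed with the sorted list of shares in hand.

Let $S$ and $T$ be disjoint nonempty sets of miners, and put
\[
Q=S\cup T,\qquad\sigma=\frac{h(S)}{h(Q)},\qquad\theta=\max_{i\in Q}h_i,\qquad\lambda=M\theta .
\]
Miners outside $Q$ may be arbitrarily large. The \emph{transfer} from $T$ to $S$ is
\begin{equation}\label{e:G}
G=x(S)-\sigma x(Q)=(1-\sigma)x(S)-\sigma x(T)=\frac1{h(Q)}\sum_{i\in S,\,j\in T}(h_jx_i-h_ix_j).
\end{equation}

\subsection{Exchanging Two Miners}

Any run that pays miner $i$ without seeing miner $j$ could have occurred with $j$, or the pool $\{i,j\}$, in the place of~$i$.\footnote{Expanding an output probability over stopped histories is standard for Bernoulli factories~\cite{KO,PLS}. Yan et al.~\cite{Yan} rename a winning label as an unseen one to prove that their Markov chain is reversible.} We write $\E[Y;A]$ for $\E[Y\one_A]$.

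\begin{lemma}[Exchange]\label{l:swap}
For distinct miners $i,j$ and every $m\ge1$,
\begin{equation}\label{e:swap}
\E[r_j;\tau=m]\ge\E\bigl[r_i\,(h_j/h_i)^{N_i};\,N_j=0,\ \tau=m\bigr].
\end{equation}
If $i$ and $j$ form a pool, its expected reward is
\begin{equation}\label{e:pool}
x^*=\E\bigl[r_i\,(1+h_j/h_i)^{N_i};\,N_j=0\bigr].
\end{equation}
\end{lemma}

\begin{proof}
Let $\bfg$ be a probability vector on the miners of $\bfh$, and let $Y\ge0$ be a function of the seed and the keys read. Fixing the seed and summing over the finite sequences at which the protocol stops gives
\[
\E_\bfg[Y]=\E_\bfh\Bigl[Y\prod_k(g_k/h_k)^{N_k}\Bigr],\qquad\text{with }0^0=1.
\]
For~\eqref{e:swap}, obtain $\bfg$ by swapping $h_i$ and $h_j$. Anonymity gives $\E_\bfh[r_j;\tau=m]=\E_\bfg[r_i;\tau=m]$. Apply the identity and discard the runs with $N_j>0$. For~\eqref{e:pool}, take $g_i=h_i+h_j$ and $g_j=0$, leave the other shares alone, and let $Y=r_i$.
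\end{proof}

Split the reward of miner $i$ as $x_i=a_{ij}+b_{ij}+c_{ij}$, where
\[
a_{ij}=\E[r_i;N_i=1,N_j=0],\qquad b_{ij}=\E[r_i;N_i\ge2,N_j=0],\qquad c_{ij}=\E[r_i;N_j\ge1].
\]
The last part is small on average. For every $j$, Wald's identity gives
\begin{equation}\label{e:wald}
\sum_{i\ne j}c_{ij}\le\Prob[N_j\ge1]\le\E[N_j]=Mh_j .
\end{equation}

\begin{lemma}[Pairwise Comparisons]\label{l:pair}
For distinct miners $i,j$, the quantity $h_jx_i-h_ix_j$ is at most
\begin{enumerate}
\item[(a)] $h_j(b_{ij}+c_{ij})$, always;
\item[(b)] $h_jc_{ij}$, if $h_i\le h_j$;
\item[(c)] $(h_i+h_j)c_{ij}$, if the induced rule satisfies A4c for the pool $\{i,j\}$ at $\bfh$.
\end{enumerate}
\end{lemma}

\begin{proof}
Sum~\eqref{e:swap} over $m$. Keeping the runs with $N_i=1$ gives $h_ix_j\ge h_ja_{ij}$, which is~(a). If $h_i\le h_j$, then $(h_j/h_i)^{N_i}\ge h_j/h_i$ whenever $N_i\ge1$. So $h_ix_j\ge h_j(a_{ij}+b_{ij})$, which is~(b).

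For~(c), we may assume that $x_i/h_i>x_j/h_j$. Then A4c implies $x^*/(h_i+h_j)\le x_i/h_i$. By~\eqref{e:pool},
\[
a_{ij}+b_{ij}+c_{ij}=x_i\ge\E\bigl[r_i(1+h_j/h_i)^{N_i-1};N_j=0\bigr]\ge a_{ij}+(1+h_j/h_i)\,b_{ij}.
\]
Hence $h_jb_{ij}\le h_ic_{ij}$, and (c) follows from~(a).
\end{proof}

\subsection{Transfers to Large Miners}

For $\kappa\ge0$, define
\[
\Psi(\kappa)=\max_{0\le s\le1}\,(1-s)\min\{1,\kappa\sqrt s\}=
\begin{cases}2\kappa/(3\sqrt3)&\text{if }\kappa\le\sqrt3,\\ 1-\kappa^{-2}&\text{if }\kappa\ge\sqrt3.\end{cases}
\]

\begin{theorem}[The Largest Transfer]\label{t:up}
For every protocol, configuration, and pair of sets $S,T$,
\[
G\le\Psi\bigl(M\sqrt{2\theta/\pi}\bigr)+M\theta .
\]
Conversely, for every $\kappa>0$ there are a protocol and a sequence of configurations with $\theta\to0$, $\limsup M\sqrt{2\theta/\pi}\le\kappa$, and $G\to\Psi(\kappa)$. In these configurations $h(Q)=1$, and every miner of $S$ is larger than every miner of $T$.
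\end{theorem}

\begin{proof}
Let $C$ be the first time at which some miner of $S$ has two solutions. We claim that
\begin{equation}\label{e:birthday}
\Prob[C\le\tau]\le M\sqrt{2\theta\,h(S)/\pi}.
\end{equation}
For $y\ge0$, let
\[
V(y)=1-\sqrt{2/\pi}\int_0^\infty e^{-yu-u^2/2}\,du .
\]
This function is increasing and concave, with $V(0)=0$ and $V\le1$. Since $\int_0^\infty(y+u)e^{-yu-u^2/2}du=1$, it satisfies $V'(y)+y(1-V(y))=\sqrt{2/\pi}$.

Put $t=\sqrt{\theta/h(S)}$, and let $K_m$ be the number of solutions from $S$ among the first $m$. Define $Y_m=V(tK_m)$ for $m<C$, and $Y_m=1$ for $m\ge C$. Suppose that $m<C$, and write $y=tK_m$. The next key is a new member of $S$ with probability at most $h(S)$. It is a repeated member of $S$ with probability at most $K_m\theta=h(S)ty$. The conditional expectation of $Y_{m+1}-Y_m$ is therefore at most
\[
h(S)\,tV'(y)+h(S)\,ty\,(1-V(y))=\sqrt{2\theta\,h(S)/\pi}.
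\]
For $m\ge C$ the increment is $0$. As $Y_0=0$ and $\Prob[C\le\tau]\le\E[Y_\tau]$, optional stopping proves~\eqref{e:birthday}.

For each $j\in T$ we have $\sum_{i\in S}b_{ij}\le\Prob[C\le\tau]$. By~\eqref{e:G}, Lemma~\ref{l:pair}(a) and~\eqref{e:wald},
\[
G\le(1-\sigma)\bigl(\Prob[C\le\tau]+M\theta\bigr).
\]
The upper bound follows from~\eqref{e:birthday} and $h(S)\le\sigma$.

For the converse, let $\sigma\in(0,1)$ attain the maximum defining $\Psi(\kappa)$. Use the first-repeat protocol with $a=\min\{1,\kappa\sqrt\sigma\}$. Let $S$ consist of $k$ miners with share $\theta=\sigma/k$, let $T$ consist of $k^2$ equal miners holding the rest, and let $k\to\infty$. Uniform draws from $k$ keys first repeat after $(1+o(1))\sqrt{\pi k/2}$ draws in expectation, by the classical birthday estimate. Wald's identity then gives
\[
\E[C]=(1+o(1))\frac{\sqrt{\pi k/2}}{\sigma}=(1+o(1))\sqrt{\frac{\pi}{2\sigma\theta}} .
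\]
Since $M\le1+a\E[C]$, we get $\limsup M\sqrt{2\theta/\pi}\le a/\sqrt\sigma\le\kappa$.

By Markov's inequality, $C\le k^{3/4}$ with probability $1-o(1)$. A key of $T$ repeats within the first $k^{3/4}$ solutions with probability at most $k^{3/2}/k^2$. So the first repeated key lies in $S$ with probability $1-o(1)$. Hence $x(S)\to a+(1-a)\sigma$, and $G\to a(1-\sigma)=\Psi(\kappa)$.
\end{proof}

\subsection{Transfers to Small Miners}

A single repeated key can identify a large miner. A key seen only once is good evidence of a small miner only after a substantial part of the large miners have been seen.

\begin{theorem}[The Largest Transfer to Smaller Miners]\label{t:down}
Suppose that $h_i\le h_j$ for all $i\in S$ and $j\in T$, and let $\eta=\theta/h(Q)$. For every protocol,
\[
G\le\lambda\qquad\text{and}\qquad G\le\tanh(\lambda/4)+3(\lambda\eta)^{1/4}.
\]
Conversely, for every $\lambda_0>0$ there is a sequence of such configurations, and of singleton protocols, with $h(Q)=1$, $\theta\to0$, $\lambda\to\lambda_0$, and $G\to\tanh(\lambda_0/4)$.
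\end{theorem}

The singleton protocol reads a fixed number of solutions, so adaptive stopping does not improve this limiting trade-off.

\begin{proof}
By~\eqref{e:G}, Lemma~\ref{l:pair}(b) and~\eqref{e:wald}, we have $G\le\sum_{j\in T}Mh_j^2/h(Q)\le\lambda$.

For the second bound we may assume that $\lambda\eta\le1$. Let $u_m$ be the total share of the miners of $T$ that do not appear among the first $m$ solutions, divided by $h(Q)$. Thus $u_0=1-\sigma$. We first show that $u_m$ cannot fall much faster than $e^{-\theta m}$, even at a stopping time. Let
\[
\Delta_m=\bigl((1-\sigma)e^{-\theta m}-u_m\bigr)^+ .
\]
We claim that
\begin{equation}\label{e:unseen}
\E[\Delta_\tau]\le\tfrac32\sqrt{\lambda\eta}.
\end{equation}

Condition on the seed and the first $m$ keys. The decrement $u_m-u_{m+1}$ lies in $[0,\eta]$. Its mean is the sum of $h_j^2/h(Q)$ over the unseen $j\in T$, which is at most $\theta u_m$. Let $\zeta$ be the decrement minus its mean, so that $\zeta$ has conditional mean $0$ and conditional variance at most $\eta\theta$. The process $D_m=(1-\sigma)(1-\theta)^m-u_m$ satisfies
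\[
D_{m+1}\le(1-\theta)D_m+\zeta\le D_m^++\zeta .
\]
Hence $(D_{m+1}^+)^2\le(D_m^++\zeta)^2$, which has conditional expectation at most $(D_m^+)^2+\eta\theta$. Since $D_0=0$, optional stopping gives $\E[(D_\tau^+)^2]\le\eta\theta M=\lambda\eta$. Also, $e^{-\theta m}-(1-\theta)^m\le m\theta^2/2$ and $\theta\le\eta$. Therefore $\E[\Delta_\tau]\le\sqrt{\lambda\eta}+\lambda\eta/2$, which proves~\eqref{e:unseen}.

Next, for $i\in S$ and $j\in T$, inequality~\eqref{e:swap} and $h_i\le h_j$ give
\[
h_i\,\E[r_j;\tau=m]\ge h_j\,\E[r_i;N_j=0,\tau=m].
\]
Summing over $i$ and $j$ and dividing by $h(Q)$, we obtain
\begin{equation}\label{e:missing}
\sigma\,\E[r(T);\tau=m]\ge\E[r(S)\,u_m;\tau=m].
\end{equation}
Fix $m$ with $\Prob[\tau=m]>0$, and set $c=e^{-\theta m/2}$ and
\[
A=(1-\sigma)\E[r(S)\mid\tau=m],\qquad B=\sigma\E[r(T)\mid\tau=m],\qquad\bar\Delta=\E[\Delta_m\mid\tau=m].
\]
Since $r(S)\le1$, inequality~\eqref{e:missing} implies $B\ge c^2A-\bar\Delta$, and so $c\sqrt A-\sqrt B\le\sqrt{\bar\Delta}$. Since $r(S)+r(T)\le1$, Cauchy--Schwarz gives $\sqrt A+\sqrt B\le1$. Therefore
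\[
(1+c)(\sqrt A-\sqrt B)=(1-c)(\sqrt A+\sqrt B)+2(c\sqrt A-\sqrt B)\le1-c+2\sqrt{\bar\Delta}.
\]
Divide by $1+c$ and multiply by $\sqrt A+\sqrt B\le1$ to get
\[
A-B\le\frac{1-c}{1+c}+2\sqrt{\bar\Delta}=\tanh(\theta m/4)+2\sqrt{\bar\Delta}.
\]
By~\eqref{e:G}, the average of $A-B$ over the distribution of $\tau$ is $G$. Both $\tanh$ and the square root are concave on $[0,\infty)$, so $G\le\tanh(\lambda/4)+2\sqrt{\E[\Delta_\tau]}$. Now apply~\eqref{e:unseen}.

For the converse, let $\sigma=1/(1+e^{\lambda_0/2})$. Let $T$ consist of $k$ miners with share $\theta=(1-\sigma)/k$, and let $S$ consist of $k^2$ equal miners holding the rest. Take $M=\lfloor\lambda_0/\theta\rfloor$ and let $k\to\infty$. The numbers $Z_S$ and $Z_T$ of singletons in the two sets satisfy
\[
\frac{\E[Z_S]}M=\sigma\Bigl(1-\frac\sigma{k^2}\Bigr)^{M-1}\to\sigma,\qquad
\frac{\E[Z_T]}M=(1-\sigma)(1-\theta)^{M-1}\to(1-\sigma)e^{-\lambda_0}.
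\]
Changing one solution changes each count by at most $2$, so both variances are $O(M)$ by the Efron--Stein inequality. Hence $Z_S/M$ and $Z_T/M$ converge in probability, and
\[
x(S)\to\frac{\sigma}{\sigma+(1-\sigma)e^{-\lambda_0}}=1-\sigma .
\]
Thus $G\to1-2\sigma=\tanh(\lambda_0/4)$.
\end{proof}

\subsection{Collusion-Proofness Without Sybil-Proofness}

The cheap transfers of Theorem~\ref{t:up} come from rewarding repeated keys, which encourages pooling. Once pooling is unprofitable, transfers in both directions are expensive. The hypothesis below concerns the rule that the protocol actually induces, since that is the rule the miners face.

\begin{theorem}[Collusion-Proof Protocols Are Nearly Proportional]\label{t:coll}
Suppose that the rule induced by a protocol satisfies A4c for every two-miner pool at $\bfh$. Then $G\le2\lambda$ for all $S$ and $T$. Moreover, with $c=\sum_ix_i$,
\[
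\frac12\sum_i|x_i-c\,h_i|\le2(M-1)\max_ih_i .
\]
In neither bound can the constant $2$ be replaced by a number below $1/4$.
\end{theorem}

\begin{proof}
By~\eqref{e:G} and Lemma~\ref{l:pair}(c),
\begin{equation}\label{e:coll}
G\le\frac{2\theta}{h(Q)}\sum_{i\in S,\,j\in T}c_{ij}.
\end{equation}
The sum is at most $Mh(T)$ by~\eqref{e:wald}, which gives $G\le2\lambda$.

For the second bound, let $S=\{i:x_i>ch_i\}$ and let $T$ be its complement. Both are nonempty unless $x_i=ch_i$ for all $i$. Then $h(Q)=1$ and $G=\frac12\sum_i|x_i-ch_i|$. In a run that pays miner $i$, at most $\tau-1$ other keys have appeared. The sum in~\eqref{e:coll} is therefore at most $\E[(\tau-1)\sum_ir_i]\le M-1$.

Finally, singleton protocols satisfy A4c by Example~\ref{ex:single}. By Theorem~\ref{t:down}, they achieve transfers tending to $\tanh(\lambda_0/4)$ with $h(Q)=1$. Let $\lambda_0\to0$.
\end{proof}

The order of the bound remains tight if, as in~\cite{CPR}, pools may also discard hash rate, with shares renormalized afterwards. Consider the protocol that divides the reward equally among the $D$ distinct keys in the first $M$ solutions. Pooling $\ell\ge1$ of these keys changes their income from $\ell/D$ to $1/(D-\ell+1)$, which is no larger. Discarding hash rate amounts to handing some of one's solutions to others, which cannot help either. The computation that ends the proof of Theorem~\ref{t:down} applies with distinct keys in place of singletons and $\beta=(1-e^{-\lambda_0})/\lambda_0$ in place of $e^{-\lambda_0}$. With $\sigma=\sqrt\beta/(1+\sqrt\beta)$, it gives a limiting transfer of $(1-\sqrt\beta)/(1+\sqrt\beta)$. This is asymptotic to $\lambda_0/8$ as $\lambda_0\to0$.

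\subsection{Squares and Square Roots}

The proportional-to-squares and proportional-to-square-roots rules appear in~\cite{CPR} as mirror images: one gives up collusion-proofness, and the other sybil-proofness. Their costs are far apart.

\begin{corollary}[The Cost of Two Power Rules]\label{c:powers}
Among protocols with error at most $1/20$ at every configuration with at most $n$ miners, the optimal worst-case cost over those configurations is $\Theta(\sqrt n)$ for the proportional-to-squares rule and $\Theta(n^2)$ for the proportional-to-square-roots rule.
\end{corollary}

\begin{proof}
By~\eqref{e:G}, an error of $1/20$ changes any transfer by at most $1/20$.

For squares, let $k=\lfloor n/3\rfloor$. Let $S$ have $k$ miners with share $1/(2k)$, and let $T$ have $2k$ miners with share $1/(4k)$. The rule's transfer is $2/3-1/2=1/6$, so the protocol's exceeds $1/10$. Since $\Psi(\kappa)\le\kappa$, Theorem~\ref{t:up} gives $1/10\le2M\sqrt\theta$ with $\theta=1/(2k)$. Hence $M=\Omega(\sqrt n)$. For the upper bound, Yan et al.~\cite[Theorem~1]{Yan} give an algorithm that outputs $i$ with probability exactly $h_i^2/\sum_jh_j^2$, using at most $22/\|\bfh\|_2\le22\sqrt n$ samples in expectation. It only tests keys for equality and outputs a key that it has seen, so it is a protocol in our sense.

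For square roots, let $k=\lfloor(n-1)/2\rfloor\ge6$. Let $S$ have $k$ miners with share $1/k^2$, let $T$ have $k$ miners with share $4/k^2$, and give the rest to one further miner. The square roots of the shares sum to $1$ over $S$, to $2$ over $T$, and to some $W\le4$ in total. As $\sigma=1/5$, the rule's transfer is $2/(5W)\ge1/10$. Theorem~\ref{t:down} gives $1/20\le4M/k^2$, so $M\ge k^2/80$. For the upper bound, use the counting protocol. We have
\[
\E\Bigl|\sqrt{\hat h_i}-\sqrt{h_i}\Bigr|\le\frac{\E|\hat h_i-h_i|}{\sqrt{h_i}}\le\frac1{\sqrt M}
\qquad\text{and}\qquad\sum_i\sqrt{h_i}\ge1 .
\]
By~\eqref{e:norm}, the error is at most $2n/\sqrt M$, so $M=1600\,n^2$ suffices.
\end{proof}

\end{document}
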